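# How small can fixed-step proximal gradient methods make the composite gradient mapping?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Fessler designed FPGM-OCG, a fixed-step relative of FISTA that reduces the norm of the composite gradient mapping to about $4.9LR/N^{3/2}$ in $N$ iterations. They left open the optimal step coefficients in their class of methods. The best later bound in that class is about $43LR/N^2$. We prove that the optimal leading constant lies between $\frac43\varpi^2\approx9.17$ and $\frac{25}{16}\varpi^2\approx10.74$, where $\varpi$ is the lemniscate constant. The upper bound holds at the last iterate, and the lower bound holds even for the best iterate. We also give an explicit recursive method with bound $2\varpi^2LR/N^2$ for every $N$. The lower bound strictly separates the class from methods that use gradients and proximal operations separately.

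## 1. Introduction

FISTA [1] accesses a composite convex function through a single map, the proximal gradient update with step $1/L$. Kim and Fessler [2] considered all methods that combine such updates with fixed coefficients, a class they call FSFOM. Using a relaxation of the performance estimation problem (PEP) of Drori and Teboulle [3], they obtained FPGM-OCG, whose composite gradient mapping bound is $2\sqrt6LR/(N\sqrt{N-2})$.

The order $1/N^2$ has since been reached in this class. FISTA-G of Lee, Park and Ryu [4] and OCGM-G of Florea [5] bound the squared norm by $CL(F(x_0)-F_*)/N^2$, with $C=66$ and $C\approx57$ respectively. Run after $N/2$ iterations of FISTA, they give about $46LR/N^2$ and $43LR/N^2$. The latter is the best FSFOM bound we know of.

Smaller constants are known in two other settings. Outside FSFOM, OptISTA [6] followed by the proximal OGM-G of Bok and Altschuler [7] gives about $8.89LR/N^2$. For smooth problems, the lemniscate acceleration of Kim, Ryu and Das Gupta [8] gives $\varpi^2LR/N^2$, where
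$$\varpi=\int_0^1\frac{d\rho}{\sqrt{\rho-\rho^3}}\approx2.622.$$
Grimmer, Jo and Park [9] proved that method optimal among fixed-step methods for the last gradient.

This paper determines the asymptotic iteration complexity of FSFOM to within 8.3%. We start from the exact PEP of Taylor, Hendrickx and Glineur [10], which has one multiplier matrix for each term of the cost function. We eliminate the step coefficients by matrix completion, extending an idea that [9] uses for one matrix. Our basic multipliers are modelled on lemniscate acceleration [8]. The new part of the analysis is the interaction of the two matrices: making them differ locally improves the method, while the fact that they cannot differ globally gives the lower bound.

Sec. 2 states the main result and Sec. 3 reformulates the PEP. Secs. 4 and 5 prove the upper bounds, and Sec. 6 proves the lower bound. Secs. 7 and 8 contain comparisons and open questions.

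## 2. Problem, methods, and contribution

The problem is
$$\min_{x\in\mathbb R^d}\ \{F(x):=f(x)+\phi(x)\},\tag{M}$$
where $f$ is convex with $L$-Lipschitz gradient and $\phi$ is proper, closed and convex. We assume that some minimizer $x_*$ satisfies $\|x_0-x_*\|\le R$, and write $F_*=F(x_*)$. Let
$$p_L(y)=\operatorname{prox}_{\phi/L}\big(y-\tfrac1L\nabla f(y)\big),\qquad \tilde\nabla_LF(y)=L(y-p_L(y)).$$
With cumulative step coefficients, the class of [2] reads as follows.

> **Algorithm class FSFOM.** Input: $x_0$ and a strictly lower triangular $K\in\mathbb R^{N\times N}$.
> For $i=1,\dots,N$:
> $$y_{i-1}=x_0-\frac1L\sum_{k<i}K_{ik}G_k,\qquad x_i=p_L(y_{i-1}),\qquad G_i=\tilde\nabla_LF(y_{i-1}).$$

Define, with suprema over all dimensions and all instances of (M),
$$\mathcal B_N^{\rm last}=\inf_K\sup\frac{\|G_N\|}{LR},\qquad \mathcal B_N^{\rm best}=\inf_K\sup\min_{i\le N}\frac{\|G_i\|}{LR}.$$

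**Theorem 1.**
$$\frac43\varpi^2\le\liminf_{N\to\infty}N^2\mathcal B_N^{\rm best}\le\limsup_{N\to\infty}N^2\mathcal B_N^{\rm last}\le\frac{25}{16}\varpi^2 .$$

This combines Thms. 3 and 4 below. Since $p_L$ and $I-\nabla f/L$ are nonexpansive,
$$\|\tilde\nabla_LF(x_N)\|\le\|G_N\|,\qquad \operatorname{dist}(0,\partial F(x_N))\le\|G_N+\nabla f(x_N)-\nabla f(y_{N-1})\|\le\|G_N\|.$$

The criterion optimized in [2] is the smallest value of $\|\tilde\nabla_LF\|$ on $\{y_0,\dots,y_{N-1},x_N\}$. Its optimal worst case, divided by $LR$, lies between $\mathcal B_{N+1}^{\rm best}$ and $\mathcal B_N^{\rm last}$. Both sides of Thm. 1 therefore apply to it.

## 3. The composite gradient mapping form of PEP without step coefficients

All proofs take $L=1$. For sequences of vectors, $v^\top Mx$ means $\sum_{i,j=1}^N M_{ij}\langle v_i,x_j\rangle$. Inequalities between scalar quadratic forms extend to vectors coordinatewise.

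Fix a reference point in $\operatorname{dom}\phi$ and translate it to $0$. Moving a linear function from $f$ to $\phi$ does not change $p_L$, so we may assume $\nabla f(0)=0$ and $f(0)=\phi(0)=0$. Put
$$g_i=\nabla f(y_{i-1}),\qquad s_i=G_i-g_i\in\partial\phi(x_i),\qquad u_i=y_{i-1}-g_i=x_i+s_i,$$
and let $\psi_i=f(y_{i-1})-\frac12\|g_i\|^2$ and $\phi_i=\phi(x_i)$. Add an index $\circ$ for the reference point, at which all these quantities are zero.

The standard inequality $f(z)\ge f(y)+\langle\nabla f(y),z-y\rangle+\frac12\|\nabla f(z)-\nabla f(y)\|^2$ and the convexity of $\phi$ give
$$\langle g_i,u_i-u_j\rangle\ge\psi_i-\psi_j,\qquad\langle s_i,x_i-x_j\rangle\ge\phi_i-\phi_j\tag{3.1}$$
for $1\le i\le N$ and $j\in\{\circ,1,\dots,N\}$. If the reference point is a minimizer, then also $\psi_j,\phi_j\ge0$.

Let $\mathcal M$ be the cone of $N\times N$ matrices with nonpositive off-diagonal entries and nonnegative row and column sums. For $M,\Lambda\in\mathcal M$, set
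$$G=g+s,\qquad w=M^\top g+\Lambda^\top s,\qquad Q=g^\top Mg+s^\top\Lambda G .$$
Weight (3.1) by the negated off-diagonal entries, and by the row sums when $j=\circ$. Summing gives
$$\mathbf 1^\top M\psi+\mathbf 1^\top\Lambda\phi\le g^\top Mu+s^\top\Lambda x=\langle\mathbf 1^\top w,x_0\rangle-w^\top KG-Q.\tag{3.2}$$
The term $w^\top KG$ vanishes on each of the subspaces
$$V_i=\{(g,s)\in\mathbb R^{2N}:\ G_k=0\text{ for }k<i,\quad w_k=0\text{ for }k>i\},\qquad 1\le i\le N.$$
These subspaces alone decide which bounds are attainable.

**Lemma 1.** Let $\varepsilon>0$.

(a) If $\mathcal B_N^{\rm best}<\varepsilon$, there are $M,\Lambda\in\mathcal M$ with positive row and column sums, and a probability vector $\beta$, such that
$$\sum_j\beta_jG_j^2+(\mathbf 1^\top w)^2\le2\varepsilon Q\quad\text{on every }V_i.\tag{3.3}$$

(b) If $M,\Lambda\in\mathcal M$ and $G_N^2+(\mathbf 1^\top w)^2<2\varepsilon Q$ on every $V_i\setminus\{0\}$, then $\mathcal B_N^{\rm last}\le\varepsilon$.

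*Proof.* See Appendix A. ∎

## 4. An explicit method from equal multipliers

### 4.1 The multipliers

Write $\Delta v_i=v_i-v_{i-1}$. Given $1=\rho_0>\dots>\rho_N=0$, define
$$P_i=(b_i,h_i)=\Big(\frac{2\rho_i}{1+\rho_i^2},\frac{1-\rho_i^2}{1+\rho_i^2}\Big),\qquad a_i=\rho_{i-1}-\rho_i,\qquad t_i=\int_{\rho_i}^{\rho_{i-1}}\frac{d\rho}{\sqrt{\rho-\rho^3}},$$
$$\mu_i=h_ib_{i-1},\qquad\nu_i=2\mu_i-h_{i-1}b_{i-1}-(\Delta h_i)^2/a_i .$$
The points $P_i$ run along a quarter circle from $(1,0)$ to $(0,1)$. Any positive $t_i$ with sum $\varpi$ determine them.

For $v\in\mathbb R^N$ put $v_0=0$ and $\hat v_i=\sum_{k\le i}\Delta v_k/b_{k-1}$. Then $v_N=-\sum_i\Delta b_i\,\hat v_i$. Define $M_0$ by
$$v^\top M_0x=\sum_{i=1}^N\hat v_i\,\Delta\tilde x_i,\qquad\tilde x_i:=h_ix_i.\tag{4.1}$$

**Lemma 2.** The matrix $M_0$ lies in $\mathcal M$, with row sums $a_i$ and column sums $(0,\dots,0,1)$. For any $G$ and $s$, put $e=\hat G$ and $\delta_i=\Delta s_i/b_{i-1}$. Then
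$$s^\top M_0s-G^\top M_0s\ge\tfrac12s_N^2+\sum_i\Big[h_{i-1}b_{i-1}\big(\tfrac12\delta_i^2-e_i\delta_i\big)+\tfrac12a_is_i^2-\Delta h_i\,e_is_i\Big],\tag{4.2}$$
and the $i$th bracket is at least $(\frac12\nu_i-\mu_i)e_i^2$. Moreover,
$$|\Delta P_i|^2\le2t_i^2\nu_i.\tag{4.3}$$

*Proof.* See Appendix B. ∎

### 4.2 FPGM-L and its worst-case analysis

Equal values of $t_i$ lead to the following member of FSFOM, which we call FPGM-L (L for lemniscate).

> **Algorithm FPGM-L.** Input: $x_0$ and $N$. Take $t_i=\varpi/N$, $\varepsilon=2\varpi^2/N^2$, $z_0=x_0$, $U_0=0$.
> For $i=1,\dots,N$:
> $$y_{i-1}=\frac{h_{i-1}}{h_i}x_{i-1}+\frac{\Delta h_i}{h_i}z_{i-1}+\Big(1+\frac{\Delta b_i}{\varepsilon h_i}\Big)U_{i-1},\qquad x_i=p_L(y_{i-1}),$$
> $$e_i=\frac{y_{i-1}-x_i-U_{i-1}}{b_{i-1}},\qquad U_i=U_{i-1}-\Delta b_i\,e_i,\qquad z_i=z_{i-1}-\frac{\Delta h_i}{\varepsilon}e_i .$$

**Theorem 2.** For every $N\ge1$ and every $x\in\operatorname{dom}\phi$, FPGM-L satisfies
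$$F(x_N)+\frac{N^2}{4\varpi^2L}\|G_N\|^2\le F(x)+\frac{\varpi^2L}{N^2}\|x_0-x\|^2 .\tag{4.4}$$
In particular,
$$\|G_N\|\le\frac{2\varpi^2LR}{N^2},\qquad F(x_N)-F_*\le\frac{\varpi^2LR^2}{N^2},\qquad\|G_N\|^2\le\frac{4\varpi^2L\,(F(x_0)-F_*)}{N^2}.$$

*Proof.* Take $x$ as the reference point. The updates give $G_i=b_{i-1}e_i+U_{i-1}=b_ie_i+U_i$. Hence $\Delta G_i=b_{i-1}\Delta e_i$, that is, $e=\hat G$. They also give
$$\Delta\tilde x_i=\Delta h_i\,x_0-\mu_ie_i-\frac1\varepsilon\sum_{k<i}(\Delta P_i\cdot\Delta P_k)\,e_k .$$

The descent lemma gives $f(x_N)\le\psi_N+\frac12\|s_N\|^2$. Apply (3.2) with $M=\Lambda=M_0$. Its middle expression equals $G^\top M_0x-(s^\top M_0s-G^\top M_0s)$, so Lemma 2 yields
$$F(x_N)\le\sum_i\Big[\langle e_i,\Delta\tilde x_i\rangle+\big(\mu_i-\tfrac12\nu_i\big)\|e_i\|^2\Big].$$
By (4.3), $\nu_i\ge|\Delta P_i|^2/\varepsilon$. With $Y=\sum_i\Delta h_i\,e_i$ and $G_N=-\sum_i\Delta b_i\,e_i$, we obtain
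$$F(x_N)\le\langle Y,x_0\rangle-\frac{\|Y\|^2+\|G_N\|^2}{2\varepsilon}\le\frac\varepsilon2\|x_0\|^2-\frac{\|G_N\|^2}{2\varepsilon}.$$
This is (4.4). The other bounds follow by taking $x=x_*$ and $x=x_0$. ∎

The bound $2\varpi^2LR/N^2$ is below that of FPGM-OCG for every $N\ge3$, because $\varpi^4<48$ and $N^2\ge8(N-2)$. The constant $4\varpi^2\approx27.5$ is below those of FISTA-G and OCGM-G.

The cost function constant $\varpi^2$ exceeds the constant $4$ of FPGM-OCG. The next corollary improves both bounds of FPGM-OCG at once for large $N$.

**Corollary 1.** Run $m$ iterations of FISTA and then $N-m$ iterations of FPGM-L, where $1\le m<N$. Then
$$F(x_N)-F_*\le\frac{2LR^2}{(m+1)^2},\qquad\|G_N\|\le\frac{2\sqrt2\,\varpi LR}{(m+1)(N-m)}.$$
For $m=\lfloor3N/4\rfloor$, the leading constants are $32/9$ and about $39.6$.

*Proof.* FISTA satisfies $F(x_m)-F_*\le2LR^2/(m+1)^2$ [1, Thm. 4.4]. Apply (4.4) to the second phase with $x=x_m$. ∎

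## 5. Improving the step coefficients using unequal multipliers

### 5.1 A shift-invariant inequality

Let $q$ be the delay operator $(qv)_n=v_{n-1}$ on sequences indexed by $\mathbb Z$, so that $\Delta=1-q$. The adjoint of a Laurent polynomial $S(q)$ is $\bar S(q)=S(1/q)$. Put
$$S=\tfrac1{20}(3q+2q^2+q^3),\qquad T=\tfrac1{10}(2+q^{-1}),\qquad E=\tfrac1{20}(2q^{-1}+6+3q+q^2),$$
which satisfy $T-S=(1-q)E$. Also put
$$c=\tfrac{32}{25},\qquad\kappa_\theta=1-\theta+\tfrac{\theta}{1000}\big({-280}-25q+57q^2+27q^3-7q^4-7q^5\big).$$
The constant coefficient of $\kappa_\theta$ is $1-c\theta$.

For $\chi,\theta\in[0,1]$ and finitely supported sequences $e,\delta$, let $\ell=\chi(\bar E\delta-q\bar Se)$ and
$$H_n(\chi,\theta)=c\theta\big(\tfrac12e_n^2+\ell_ne_n\big)+(e_n+\ell_n-\ell_{n+1})(\kappa_\theta e)_n+\tfrac12\delta_n^2-e_n\delta_n-\chi(\Delta e-\delta)_n(S\delta)_n .$$

**Lemma 3.** There are $\lambda>0$ and $\theta_0\in(0,1/c]$ such that
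$$\sum_nH_n(\chi,\theta)\ge\lambda(\|e\|^2+\|\delta\|^2)$$
whenever $\theta=\theta_0$ or $\chi=1$.

*Proof.* See Appendix C. The check is in the frequency domain, as for the Zames–Falb multipliers used in [11]. ∎

### 5.2 Worst-case analysis

We switch on the terms $S$ and $T$ slowly, away from the first and last iterations. Fix $\eta\in(0,1/8)$. Let $\chi(\cdot)$ and $\theta(\cdot)$ be continuous functions on $[0,1]$, symmetric about $1/2$, and given on $[0,1/2]$ as follows:

- $\chi$ equals $0$ up to $2\eta$, rises linearly to $1$ at $3\eta$, and stays there.
- $\theta$ equals $\theta_0$ up to $3\eta$, rises linearly to $1$ at $4\eta$, and stays there.

Write $\chi_n=\chi(n/N)$ and $\theta_n=\theta(n/N)$, and choose
$$\Theta=\int_0^1\sqrt\theta\ \ge1-8\eta,\qquad t_n=\frac\varpi\Theta\int_{(n-1)/N}^{n/N}\sqrt\theta,\qquad\varepsilon_0=\frac{2\varpi^2}{c\,\Theta^2N^2}.$$
Let $M=M_0+M_1$ and $\Lambda=M_0+\Lambda_1$, where, summing over those $j$ with $\chi_j>0$,
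$$\begin{aligned}v^\top M_1x&=\frac1{20}\sum_j\frac{\chi_j}{b_j}\Big[v_j(\tilde x_j-\tilde x_{j-4})-\sum_{k=j-3}^jv_k\Delta\tilde x_k\Big],\\ v^\top\Lambda_1x&=\frac1{10}\sum_j\frac{\chi_j}{b_j}\Big[v_{j-2}(\tilde x_{j-2}-\tilde x_j)+\sum_{k=j-1}^jv_k\Delta\tilde x_k\Big].\end{aligned}\tag{5.1}$$
Thus the inequalities for $f$ look four iterations back, and those for $\phi$ look two iterations ahead.

**Lemma 4.** For large $N$, the matrices $M$ and $\Lambda$ lie in $\mathcal M$ and have positive row sums. For every $i$ and every $(g,s)\in V_i$ there are $\sigma\in\mathbb R$ and $r\ge0$ such that
$$\big|(-G_N,\mathbf 1^\top w)-\sigma\Delta P_i\big|=O(N^{-3/2})\,r,\tag{5.2}$$
$$Q\ge(1-o(1))\frac{\sigma^2|\Delta P_i|^2}{2\varepsilon_0}+\lambda'r^2 .\tag{5.3}$$
Here $\lambda'>0$ depends only on $\eta$, and the estimates are uniform in $i$ and $(g,s)$. If $\sigma=r=0$, then $G=w=0$.

*Proof.* See Appendix D. ∎

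**Theorem 3.** $\limsup_N N^2\mathcal B_N^{\rm last}\le\frac{25}{16}\varpi^2$.

*Proof.* Let $\varepsilon=(1+\eta)\varepsilon_0$. On $V_i$, (5.2) gives
$$\frac{G_N^2+(\mathbf 1^\top w)^2}{2\varepsilon}\le\frac{1+\eta/2}{1+\eta}\cdot\frac{\sigma^2|\Delta P_i|^2}{2\varepsilon_0}+O(1/N)\,r^2 .$$
For large $N$, (5.3) shows that this is less than $Q$ unless $\sigma=r=0$. In that case $G=w=0$, and $Q=g^\top Mg>0$ for $(g,s)\ne0$ by (B.1).

Lemma 1(b) now gives $N^2\mathcal B_N^{\rm last}\le2(1+\eta)\varpi^2/(c\,\Theta^2)$ for large $N$. Let $\eta\to0$. ∎

## 6. A lower bound for FSFOM

Sec. 4 built a matrix from a path in the plane. We now extract paths from an arbitrary matrix. The comparisons of inverse entries below are of the kind used in [9].

Let $M\in\mathcal M$ have positive row and column sums. Let $A^{(i)}$ be the inverse of its principal submatrix on $\{i,\dots,N\}$, padded with zeros, and let $A^{(N+1)}=0$. These matrices are entrywise nonnegative. Put $d_i=1/A^{(i)}_{ii}$, let $v^i$ be $d_i$ times row $i$ of $A^{(i)}$, and set
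$$X_{ij}=\big(v^i_j,\ (v^i)^\top M\mathbf 1\big)/\sqrt{d_i}\in\mathbb R_+^2 .$$
The vector $v^i$ vanishes before $i$ and has $v^i_i=1$. The vector $M^\top v^i$ vanishes after $i$ and equals $d_i$ at $i$.

Fix $j$. For $0\le i\le j$, let $\zeta^i$ be row $j$ of $A^{(i+1)}$. In this section only, write
$$P_i=(b_i,h_i):=\big(\zeta^i_j,\ 1-(\zeta^i)^\top M\mathbf 1\big).$$

**Lemma 5.** We have $h_0=0$, $P_j=(0,1)$, and $b_i>0$ for $i<j$. For $1\le i\le j$,
$$(-\Delta b_i,\Delta h_i)=\alpha_i\sqrt{d_i}\,X_{ij}\qquad\text{with}\qquad0\le\alpha_i\le\min\{b_{i-1},\,h_i/d_i\}.$$

*Proof.* The first claims follow from $A^{(1)}=M^{-1}$, from $\zeta^j=0$, and from the positivity of the diagonal entries of the inverses.

The vector $\zeta^{i-1}-\zeta^i$ vanishes before $i$, and its image under $M^\top$ vanishes after $i$. It therefore equals $\alpha_iv^i$ with $\alpha_i=\zeta^{i-1}_i\ge0$. This gives the formula for the increments.

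We have $(M^\top\zeta^{i-1})_k=0$ for all $k\ge i$ other than $j$. Because the column sums are positive, no such $k$ can be the position of the largest entry of $\zeta^{i-1}$. Hence $\alpha_i\le\zeta^{i-1}_j=b_{i-1}$.

For $i<j$ we have $h_i=-\sum_{k\le i}(M^\top\zeta^i)_k$, and each $(M^\top\zeta^i)_k$ in this sum is nonpositive. Thus $h_i\ge-(M^\top\zeta^i)_i=\alpha_id_i$. For $i=j$, we have $\alpha_jd_j=1=h_j$. ∎

**Theorem 4.** $\liminf_N N^2\mathcal B_N^{\rm best}\ge\frac43\varpi^2$.

*Proof.* Suppose that $\mathcal B_N^{\rm best}<\varepsilon=C/N^2$ for infinitely many $N$, and let $N\to\infty$ along these values. Take $M,\Lambda,\beta$ from Lemma 1(a). Primes mark the objects built from $\Lambda$.

*Step 1: choosing an index.* Let $k_i=\sqrt{d_i'/d_i}$ and $m_i=\min\{k_i,1/k_i\}$. The pairs $(g,s)=(\pm v^i/\sqrt{d_i},\ v'^i/\sqrt{d_i'})$ lie in $V_i$ and have $Q=2\pm k_i$. By (3.3),
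$$\sum_j\beta_j|X'_{ij}\pm X_{ij}|^2\le2\varepsilon(2\pm k_i).$$
Add these two inequalities with weights $(1\pm m_i)/8$. Since $m_ik_i\le1$,
$$\sum_j\beta_jl_{ij}^2\le\tfrac32\varepsilon,\qquad l_{ij}:=\tfrac12\big(|X_{ij}|^2+|X'_{ij}|^2+2m_i\,X_{ij}\cdot X'_{ij}\big)^{1/2}.$$

The indices with $\beta_j<N^{-3/2}$ have total weight at most $N^{-1/2}$. Summing over $i$, we therefore find a $j$ with $\beta_j\ge N^{-3/2}$ and $\sum_il_{ij}^2\le(\frac32+o(1))N\varepsilon$. Fix this $j$. Then
$$\sum_{i\le j}l_{ij}\le\sqrt{3C/2}+o(1),\qquad\max_il_{ij}=o(1).\tag{6.1}$$

*Step 2: the mean path.* Let $\bar P_i=(P_i+P_i')/2$, and put
$$D_i=\max\{b_{i-1},b'_{i-1}\}\cdot\max\{h_i,h_i'\}.$$
By Lemma 5, each of $\alpha_i^2d_i$, $\alpha_i'^2d_i'$, $\alpha_i\alpha_i'd_i$ and $\alpha_i\alpha_i'd_i'$ is at most $D_i$. The last two bounds give $\alpha_i\alpha_i'\sqrt{d_id_i'}\le m_iD_i$. Since $X_{ij}\cdot X'_{ij}\ge0$,
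$$|\Delta\bar P_i|\le l_{ij}\sqrt{D_i}.\tag{6.2}$$

Write $\bar P_i=r_i(\cos\vartheta_i,\sin\vartheta_i)$. The angle $\vartheta_i$ is nondecreasing and runs from $0$ to $\pi/2$. Since $D_i\le4r_{i-1}r_i$,
$$|\log(r_i/r_{i-1})|\le\frac{|r_i-r_{i-1}|}{\sqrt{r_{i-1}r_i}}\le2l_{ij}.$$
As $r_j=1$, (6.1) confines all $r_i$ to a compact subset of $(0,\infty)$ independent of $N$. In particular, $|\Delta\bar P_i|$ and $\Delta\vartheta_i$ are uniformly $o(1)$.

*Step 3: the two paths merge.* For $i<j$, the pair $(g,s)=(\zeta^i,-\zeta'^i)$ lies in $V_{i+1}$. It has $G_j=b_i-b_i'$ and $Q=b_i-G_j=b_i'$. By (3.3),
$$\beta_j(b_i-b_i')^2+(h_i-h_i')^2\le2\varepsilon b_i' .$$
Hence $|P_i-P_i'|^2=O(N^{-1/2})$ uniformly in $i$.

*Step 4: the length of the path.* Fix a small $\eta>0$. When $\vartheta_i\in[\eta,\frac\pi2-\eta]$, Steps 2 and 3 give $D_i=(1+o(1))r_i^2\sin\vartheta_i\cos\vartheta_i$. Also $|\Delta\bar P_i|\ge r_i\sin\Delta\vartheta_i$. Summing (6.2) over these $i$ gives
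$$\sum_{i\le j}l_{ij}\ge\int_\eta^{\pi/2-\eta}\frac{d\vartheta}{\sqrt{\sin\vartheta\cos\vartheta}}-o(1).$$
As $\eta\to0$, the integral tends to $\sqrt2\,\varpi$, by the substitution $\rho=\tan(\vartheta/2)$. With (6.1), this yields $3C/2\ge2\varpi^2$. ∎

## 7. Discussion

Table 1 lists asymptotic bounds on the norm of the composite gradient mapping. Every method listed needs $N$ in advance.

| Algorithm | Bound ($\times LR$) | Setting |
|---|---|---|
| FPGM-OCG [2] | $4.9N^{-3/2}$ | FSFOM |
| FISTA, then FISTA-G [4] | $46N^{-2}$ | FSFOM |
| FISTA, then OCGM-G [5] | $43N^{-2}$ | FSFOM |
| **FPGM-L (Thm. 2)** | $13.75N^{-2}$ | FSFOM |
| **Thm. 3** | $10.74N^{-2}$ | FSFOM |
| **Lower bound (Thm. 4)** | $9.17N^{-2}$ | every FSFOM |
| OptISTA, then proximal OGM-G [6, 7] | $8.89N^{-2}$ | outside FSFOM |
| Lemniscate acceleration [8] | $6.88N^{-2}$ | $\phi=0$ |

*Table 1. Leading terms, rounded.*

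Our upper bounds do not beat the constant $8.89$ obtained outside the class, and Thm. 4 shows that no FSFOM can. So a fixed-step method pays a strict price for seeing $f$ and $\phi$ only through $p_L$. Within FSFOM, the nonsmooth term raises the optimal constant $\varpi^2$ of smooth problems by a factor between $4/3$ and $25/16$.

## 8. Conclusion

The optimal FSFOM bound on the composite gradient mapping is now known asymptotically to within the factor $75/64$, which is less than $1.083$ in the number of iterations. The exact constant remains open. Thm. 3 is asymptotic, and its step coefficients come from a matrix completion. Whether they can be replaced by a recursion as short as that of FPGM-L is also open.

## Appendix A. Proof of Lemma 1

**(a)** Choose $K$ whose best-iterate worst case is below $\varepsilon$. For arbitrary vectors $(x_0,g,s)$, define the $y_{i-1}$, $x_i$ and $u_i$ by the formulas of Secs. 2 and 3.

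For a simple directed cycle on $\{\circ,1,\dots,N\}$, consider the sums of $\langle g_i,u_i-u_j\rangle$ and of $\langle s_i,x_i-x_j\rangle$ over its arcs $(i,j)$. They have the forms $g^\top Mu$ and $s^\top Mx$ with $M\in\mathcal M$.

Suppose that all these sums are nonnegative. A cyclically monotone set lies in the subdifferential of a closed proper convex function [12, Thm. 24.8]. So there are such functions $\psi$ and $\phi$, both minimized at $0$, with $g_i\in\partial\psi(u_i)$ and $s_i\in\partial\phi(x_i)$. The Moreau envelope $f$ of $\psi$ is convex and $1$-smooth, with $\nabla f(y_{i-1})=g_i$. The data are thus a run of the method on $f+\phi$.

Consequently, either $\min_j\|G_j\|<\varepsilon\|x_0\|$, or $x_0=0$ and all the data vanish. No Gram matrix of trace one can therefore make all the cycle sums and all the quantities $\|G_j\|^2-\varepsilon^2\|x_0\|^2$ nonnegative.

By the minimax theorem, some nonnegative combination
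$$g^\top Mu+s^\top\Lambda x+\sum_j\tilde\beta_j(G_j^2-\varepsilon^2x_0^2),\qquad M,\Lambda\in\mathcal M,$$
is a negative definite form in the scalars $(x_0,g,s)$. Taking $g=s=0$ shows that $\sum_j\tilde\beta_j>0$. Rescale so that $\beta=2\varepsilon\tilde\beta$ sums to one. Adding a small multiple of the identity to $M$ and $\Lambda$ preserves definiteness and makes all row and column sums positive. Finally, use the identity in (3.2), restrict to $V_i$, and take $x_0=\mathbf 1^\top w/\varepsilon$. This gives (3.3).

**(b)** We use the following theorem [13]. A partial symmetric matrix with specified diagonal has a positive definite completion if the graph of its specified entries is chordal and all its fully specified principal submatrices are positive definite.

In the independent variables $(s,G,\tilde w)\in\mathbb R^{3N}$, consider the form
$$\mathcal P=Q-\frac{G_N^2+(\mathbf 1^\top w)^2}{2\varepsilon}+\tau\|\tilde w-w\|^2 .$$
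Restrict it to the coordinates $s$, $(G_k)_{k\ge i}$ and $(\tilde w_k)_{k\le i}$. There the penalty vanishes only when $\tilde w=w$, which forces $(g,s)\in V_i$. By the hypothesis and compactness of the unit sphere, all $N$ restrictions are positive definite for large $\tau$.

Declare the entries $(\tilde w_j,G_k)$ with $k<j$ unspecified. The graph of specified entries is the intersection graph of the intervals $[j,N]$ for $\tilde w_j$, $[1,k]$ for $G_k$, and $[1,N]$ for each coordinate of $s$. It is therefore chordal, and each clique lies in one of the coordinate sets above.

The completion provides a strictly lower triangular $K$ for which $\mathcal P+\tilde w^\top KG$ is positive definite. Set $\tilde w=w$ and use (3.2) with reference point $x_*$:
$$0\le\langle\mathbf 1^\top w,x_0\rangle-\frac{\|G_N\|^2+\|\mathbf 1^\top w\|^2}{2\varepsilon}\le\frac\varepsilon2R^2-\frac{\|G_N\|^2}{2\varepsilon}.\qquad∎$$

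## Appendix B. Proof of Lemma 2

Summation by parts in (4.1) gives
$$v^\top M_0x=\hat v_Nx_N-\sum_{i\ge2}\frac{h_{i-1}}{b_{i-1}}\Delta v_i\,x_{i-1}.$$
The nonzero off-diagonal entries are therefore $-h_{i-1}/b_{i-1}$ at $(i,i-1)$ and $-(1/b_i-1/b_{i-1})$ at $(i,N)$ for $i<N$. Taking $v=\mathbf 1$ gives the column sums. Taking $x=\mathbf 1$ and using $(1-h_i)/b_i=\rho_i$ for $i<N$ gives the row sums.

Every $M\in\mathcal M$ satisfies
$$s^\top Ms=\tfrac12\sum_{i\ne j}|M_{ij}|(s_i-s_j)^2+\tfrac12\sum_i(M\mathbf 1+M^\top\mathbf 1)_i\,s_i^2 .\tag{B.1}$$
Apply this to $M_0$ and discard the entries $(i,N)$. Together with
$$\Delta(hs)_i=h_{i-1}b_{i-1}\delta_i+\Delta h_i\,s_i,\tag{B.2}$$
this proves (4.2). Minimizing each bracket over $\delta_i$ and $s_i$ gives its stated lower bound.

For (4.3), abbreviate $\rho=\rho_{i-1}$, $r=\rho_i$, $a=\rho-r$ and $m=(\rho+r)/2$. Put
$$D=(1+\rho^2)(1+r^2)=(\rho+r)^2+(1-\rho r)^2.$$
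Then $|\Delta P_i|^2=4a^2/D$, $\mu_i=2\rho(1-r^2)/D$, and
$$D\nu_i=2\rho(1-r^2)-\frac{4ar(\rho+r)(1-\rho r)}D\ge2\rho(1-r^2)-2ar .$$
Moreover,
$$\rho(1-r^2)-(m-m^3)=\tfrac a2\big[1-r^2+m(m+r)\big]\ge\tfrac a2(1+r^2)\ge ar .$$
Hence $D\nu_i\ge2(m-m^3)$. The integrand defining $t_i$ is convex, so $t_i^2\ge a^2/(m-m^3)$. These two bounds give (4.3). ∎

## Appendix C. Proof of Lemma 3

Put $J=c\theta+(1-q)\kappa_\theta$. Taking adjoints gives
$$2\sum_nH_n=\langle e,\Phi e\rangle+\langle\delta,W\delta\rangle-2\langle\delta,Ze\rangle,$$
where, on $|q|=1$,
$$\Phi=c\theta+2\operatorname{Re}(\kappa_\theta-\chi q^{-1}SJ),\qquad W=1+2\chi\operatorname{Re}S,\qquad Z=1+\chi\big((1-q)\bar S-EJ\big).$$
Since $W\ge0.4$, the $2\times2$ symbol of this form is positive definite wherever $W\Phi-|Z|^2>0$. We check this at three parameter values. Write $[p_0,p_1,\dots]$ for $p_0+\sum_{k\ge1}p_k(q^k+q^{-k})$. For $\chi=1$ we have $W=[1,0.15,0.1,0.05]$.

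At $(\chi,\theta)=(0,0)$, $W\Phi-|Z|^2=1$.

At $(1,0)$, $\Phi=[1.7,0.05,0.05,0.05]$, and the coefficients of $20Z$ at $q^{-3},\dots,q^3$ are $1,1,-1,13,3,2,1$. Therefore
$$W\Phi-|Z|^2=[1.265,\ 0.24,\ 0.1425,\ 0.08,\ 0.005]\ge0.33 .$$

At $(1,1)$, we have exactly
$$10^3J=1000+255q+82q^2-30q^3-34q^4+7q^6,$$
$$10^5\Phi=[42000,-16325,-3080,1055,-300,-210,65,-70,-35].$$
The coefficients of $10^5Z$ at $q^{-3},\dots,q^8$ are
$$5000,\ 5000,\ -5000,\ 52450,\ -23470,\ -10985,\ -1265,\ 1060,\ 590,\ -40,\ -105,\ -35 .$$
Multiplying out, $10^5(W\Phi-|Z|^2)$ has degree $9$. Its coefficients are, each to within $1$,
$$[1586,\ 40,\ 16,\ -23,\ -58,\ 32,\ 74,\ -139,\ -64,\ -4].$$
It is thus at least $1585-2\cdot459>0$ on the circle.

The symbol is affine in $\chi$ and in $\theta$ separately. It is therefore positive definite on $[0,1]\times\{0\}$ and on $\{1\}\times[0,1]$. By compactness, it is also positive definite on $[0,1]\times\{\theta_0\}$ for small $\theta_0>0$. Compactness and Parseval's identity give $\lambda$. ∎

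## Appendix D. Proof of Lemma 4

Let $I=\{n:\eta N\le n\le(1-\eta)N\}$. On $I$, the numbers $b_n$, $h_n$ and $Na_n$ are bounded away from zero, $\Delta P_n=O(N^{-1})$, and $\Delta^2P_n=O(N^{-2})$.

The two brackets in (5.1) equal
$$\sum_{j-3\le k<n\le j}\Delta v_n\,\Delta\tilde x_k\qquad\text{and}\qquad\sum_{j-1\le n\le k\le j}\Delta v_n\,\Delta\tilde x_k .\tag{D.1}$$
Count the values of $j$ for each pair $(n,k)$. Up to errors $O(1/N)$ in the coefficients of $\Delta v_n\Delta\tilde x_k$ with $|n-k|\le3$, the forms $v^\top M_1x$ and $v^\top\Lambda_1x$ equal
$$\sum_n\frac{\chi_n}{b_{n-1}}\Delta v_n\,(S\Delta\tilde x)_n\qquad\text{and}\qquad\sum_n\frac{\chi_n}{b_{n-1}}\Delta v_n\,(T\Delta\tilde x)_n .\tag{D.2}$$

**Membership in $\mathcal M$.** The only positive off-diagonal entries in (5.1) are the entries $(k,k-1)$ of $M_1$. They are at most $(\frac15+o(1))h_{k-1}/b_{k-1}$, so those of $M_0$ outweigh them.

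By (D.1), the column sums of $M_1$ and $\Lambda_1$ vanish. Their row sums are first differences of fixed finite sums of terms $\chi_j\Delta h_k/b_j$. These are $O(N^{-2})$ and supported in $I$, so the row sums $a_n$ of $M_0$ outweigh them.

**Coordinates.** Fix $(g,s)\in V_i$, and take $e,\delta$ as in Lemma 2, so that $\Delta g_n=b_{n-1}(\Delta e_n-\delta_n)$. Define $\omega$ by $w^\top x=\sum_n\omega_n\Delta\tilde x_n$. Equivalently, $w_n=h_n(\omega_n-\omega_{n+1})$ with $\omega_{N+1}=0$. Membership in $V_i$ means
$$e_n=0\quad(n<i),\qquad\omega_n=0\quad(n>i).\tag{D.3}$$
Set
$$\ell_n=\chi_n(\bar E\delta-q\bar Se)_n,\qquad\sigma=e_i-\ell_{i+1},\qquad r^2=\sum_{n\in I}(e_n^2+\delta_n^2).$$

We have $\bar S(\Delta e-\delta)+\bar T\delta=(1-q^{-1})(\bar E\delta-q\bar Se)$. So (4.1) and (D.2) give
$$\omega_n=e_n+\ell_n-\ell_{n+1}+\xi_n,\qquad\|\ell\|=O(r),\quad\|\xi\|=O(r/N).\tag{D.4}$$
Both $\ell$ and $\xi$ are supported within a bounded distance of $[2\eta N,(1-2\eta)N]$. For $n\notin I$ we thus have $\omega_n=e_n$, and both vanish unless $n=i$. If $\sigma=r=0$, it follows that $e=\omega=0$, and hence $G=w=0$.

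**Proof of (5.2).** By (D.3) and (D.4),
$$-G_N=\Delta b_i\,e_i+\sum_{n>i}\Delta b_n(\ell_{n+1}-\ell_n-\xi_n),\qquad\mathbf 1^\top w=\Delta h_i\,e_i+\sum_{n\le i}\Delta h_n(\ell_n-\ell_{n+1}+\xi_n).$$
After summation by parts, these equal $\sigma\Delta b_i$ and $\sigma\Delta h_i$ up to
$$O(N^{-2}\|\ell\|_1+N^{-1}\|\xi\|_1)=O(N^{-3/2})\,r.$$

**Proof of (5.3).** On $V_i$ we have $w^\top G=w_iG_i=\sum_n\mu_n\omega_ne_n$. Since $Q=w^\top G-g^\top Ms$,
$$Q=\sum_n\mu_n\omega_ne_n+(s^\top M_0s-G^\top M_0s)-g^\top M_1s .$$
Apply (4.2), and treat the indices outside and inside $I$ separately.

An index $n\notin I$ contributes at least $\frac12\nu_ne_n^2$, which is zero unless $n=i$. If $i\notin I$, then $e_i=\sigma$ and $t_i^2=c\theta_0\varepsilon_0/2\le\varepsilon_0/2$. By (4.3), the contribution is then at least $\sigma^2|\Delta P_i|^2/(2\varepsilon_0)$.

Let $Q_I$ denote the contribution of the indices in $I$, including $-g^\top M_1s$. Expand the latter by (D.2) and (B.2). The terms containing an undifferenced $s_n$ have the form $\sum_{n\in I}(\frac12a_ns_n^2-\gamma_ns_n)$ with $\|\gamma\|=O(r/N)$. Their sum is at least $-O(r^2/N)$. Hence
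$$Q_I\ge\sum_{n\in I}\mu_n\Big[\omega_ne_n+\tfrac12\delta_n^2-e_n\delta_n-\chi_n(\Delta e-\delta)_n(S\delta)_n\Big]-O(r^2/N).$$

Now replace $e$ and $\delta$ by zero outside $I$, keeping the value of $\sigma$. This changes neither the last sum nor $\ell$. By (D.3), $\omega_ne_k=0$ for $k<n$, so
$$\omega_ne_n=c\theta_n\,\omega_ne_n+\omega_n(\kappa_{\theta_n}e)_n .$$
For $n\in I$, up to terms containing $\xi_n$, (D.3) and (D.4) give
$$\omega_ne_n-\tfrac12e_n^2-\ell_ne_n=\begin{cases}0,&n<i,\\ \frac12\sigma^2-\frac12\ell_{i+1}^2,&n=i,\\ \frac12\ell_n^2-\frac12\ell_{n+1}^2,&n>i.\end{cases}$$
The terms containing $\xi$ total $O(r^2/N)$. The weights $\mu_n\theta_n$ change by $O(1/N)$ per index, so the terms $\ell_n^2$ telescope with the same error. Therefore
$$Q_I\ge\tfrac12c\theta_i\mu_i\sigma^2\,\mathbb 1_{\{i\in I\}}+\sum_{n\in I}\mu_nH_n(\chi_n,\theta_n)-O(r^2/N).\tag{D.5}$$

For $i\in I$, the formulas of Appendix B give
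$$|\Delta P_i|^2=(2+o(1))\,t_i^2\mu_i=(1+o(1))\,c\theta_i\mu_i\varepsilon_0 .$$
So the first term of (D.5) is the one required in (5.3).

It remains to bound the sum in (D.5). Since $H_n(\chi_n,\theta_n)=0$ for $n\notin I$, this is a banded quadratic form in $(e_n,\delta_n)_{n\in I}$ whose coefficients change by $O(1/N)$ per index. Cut $\mathbb Z$ into blocks of length $\lfloor\sqrt N\rfloor$. By averaging over offsets, the cuts can be placed so that the indices within one bandwidth of a cut carry only $O(r^2/\sqrt N)$ of $r^2$.

Deleting the products between different blocks then costs $O(r^2/\sqrt N)$. Freezing $(\mu_n,\chi_n,\theta_n)$ within each block costs the same. Lemma 3, applied to each block, shows that the sum is at least $(\lambda\min_{n\in I}\mu_n-o(1))\,r^2$. This proves (5.3). ∎
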